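\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Asymptotic Normality of\\ Approximate Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Maximum Likelihood (AML), due to Czellar, Frazier and Renault (2020), matches observed and simulated pseudo-scores at a preliminary estimator. Their main theorem states that AML is asymptotically normal and that the preliminary estimator matters only through its limit. We give a short and self-contained proof. At the true parameter, the matching equation is a contrast of conditionally i.i.d.\ random functions. The weights of the contrast sum to zero, which removes the preliminary estimator, and their squares sum to $1+1/H$, which gives the variance. A single increment of the equation then yields both consistency and the limit law. The original argument uses a central limit condition and a continuity condition that its statement does not list, and we show by example that no proof can do without such conditions.
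\end{abstract}

\section{Introduction}

Many structural models have a likelihood that becomes tractable once some parameters are fixed at convenient, and possibly false, values. Czellar, Frazier and Renault (2020) (hereafter, CFR) use this to define Approximate Maximum Likelihood (hereafter, AML). A proxy for the score is evaluated at a constrained estimator $\hat\beta_T$, and the structural parameter $\theta$ is chosen so that $H$ simulated paths reproduce, on average, the observed value of the proxy. The main theorem of CFR, given in their Propositions 1 and 4, is that this estimator is asymptotically normal and behaves as if the limit $\beta^0$ of $\hat\beta_T$ were known.\footnote{All numbering and comparisons refer to the arXiv version of June 2020.}

The purpose of this note is to prove that theorem more simply. CFR expand the observed pseudo-score in $\beta$, expand the simulated ones in $\beta$ at a moving value of $\theta$, compare the resulting Hessians, and expand a third time in $\theta$. They obtain consistency separately, from Theorem 5.9 of van der Vaart (1998), and they take the limit law of the leading term from Gourieroux, Monfort and Renault (1993) (hereafter, GMR). The delicate step is the comparison of Hessians, since the limiting Hessian of a simulated path depends on the value of $\theta$ used to simulate it.

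Our proof does not have this step. We vary $\beta$ only at the true value $\theta^0$, where the observed path is just one more simulated path. Whatever is assumed about the data then holds for the simulations, and every term common to the paths cancels. No Hessian is evaluated away from $\theta^0$, the feasible and unfeasible estimators are treated at once, and no result from estimation theory is invoked. The same argument covers the norm minimizers that are used in practice.

The ingredients are classical. The symmetry between observed and simulated paths is the source of the factor $1+1/H$ in GMR, and earlier in McFadden (1989) and Pakes and Pollard (1989). Treating the data as simulation number zero is a familiar device; see, e.g., Bruins et al.\ (2018). Expanding in the parameter of interest at the estimated nuisance parameter is standard for two-step estimators (Newey and McFadden, 1994, Section 6; Andrews, 1994), and the cancellation we use is a form of Neyman orthogonality (see Chernozhukov et al., 2018). Apart from CFR, the closest works are Calzolari et al.\ (2004) and Frazier and Renault (2020), who match recentred scores at a constrained estimator. Our contribution is to let the symmetry dispose of the preliminary estimator as well as deliver the variance.

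Section 2 sets out the framework. Section 3 states the main theorem and its consequence for efficiency. Section 4 gives three examples that delimit the hypotheses, and Section 5 concludes. Proofs are in Appendix A, and details for the examples are in Appendix B.

\section{Approximate Maximum Likelihood as a Contrast}

\subsection{Model Setup}

The framework is the nonlinear state space model of CFR, of which we need only one feature. For a given initial condition, the path $(y_t)_{t\le T}$ is a known function of a parameter $\theta\in\Theta\subset\mathbb R^p$, of exogenous variables $X=(x_t)_{t\le T}$, and of a noise sequence that has a known law and is independent of $X$. The data are generated at $\theta^0$. A fixed number $H$ of paths are simulated from the same $X$ and from independent copies of the noise.

Write $\Theta=\Theta^1\times\Theta^2$. The constraints confine $\beta=(\beta^1,\beta^2)$ to $\Theta_0=\Theta^1\times\{\beta^{2,0}\}$, and $\beta^0=(\beta^{1,0},\beta^{2,0})$ is the pseudo-true value. As in any argument by differentiation, $\theta^0$ is interior to $\Theta$ and $\beta^{1,0}$ is interior to $\Theta^1$. Estimators and suprema are taken to be measurable.

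\subsection{Pseudo-Score Matching}

A pseudo-score is an $\mathbb R^p$-valued function of a path, of $X$ and of $\beta\in\Theta_0$. It need not be a gradient. Let $S_T(\beta)$ be its value on the data, and $S_T^{(h)}(\theta,\beta)$ its value on the $h$-th path simulated at $\theta$. In CFR these are $\Delta_\beta L_T(\beta)$ and $\Delta_\beta L_T^{(h)}(\theta,\beta)$. Put
\[
G_T(\theta,\beta)=S_T(\beta)-\frac1H\sum_{h=1}^H S_T^{(h)}(\theta,\beta),
\qquad
\xi_T=\sqrt T\,G_T(\theta^0,\beta^0).
\]

\noindent\textbf{Definition 1:} Let $\beta_T\in\Theta_0$ be any random sequence with $\sqrt T(\beta_T-\beta^0)=O_P(1)$. A \emph{matching estimator based on $\beta_T$} is a random sequence $\theta_T\in\Theta$ such that $\sqrt T\,G_T(\theta_T,\beta_T)=o_P(1)$.
\medskip

The AML estimator $\hat\theta_{T,H}$ solves $G_T(\theta,\hat\beta_T)=0$, where $\sqrt T(\hat\beta_T-\beta^0)=O_P(1)$. The unfeasible AML (hereafter, UAML) estimator solves $G_T(\theta,\beta^0)=0$. Both are matching estimators.

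Give the data the index $h=0$, so that $S_T^{(0)}(\theta^0,\beta)=S_T(\beta)$. By construction,
\begin{equation}\label{iid}
\text{given $X$, the random functions } S_T^{(h)}(\theta^0,\cdot),\ h=0,\dots,H, \text{ are i.i.d.}
\end{equation}
With $c_0=1$ and $c_1=\dots=c_H=-1/H$, we have
\begin{equation}\label{contrast}
G_T(\theta^0,\cdot)=\sum_{h=0}^H c_h\,S_T^{(h)}(\theta^0,\cdot),
\qquad \sum_{h=0}^H c_h=0,
\qquad \sum_{h=0}^H c_h^2=1+\frac1H .
\end{equation}
The proof rests on \eqref{iid} and \eqref{contrast}. Finally, let
\[
Z_T^{(h)}=\sqrt T\left\{S_T^{(h)}(\theta^0,\beta^0)-E[S_T(\beta^0)\mid X]\right\},
\qquad
I^0=\lim_{T\to\infty}\Var\big(Z_T^{(0)}\big),
\]
where, as in CFR, the limit is taken to exist and be finite.

\section{Asymptotic Distribution of Matching Estimators}

\subsection{Regularity Conditions}

The first three assumptions are those of CFR. Assumption 1 is their A1 and A2, without the rank condition. Assumption 2 is their B1$'$, and Assumption 3 is their A3 and B2. Let $N_T(\gamma)=\{\beta\in\Theta_0:\|\beta-\beta^0\|\le\gamma/\sqrt T\}$.
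\medskip

\noindent\textbf{Assumption 1 (\textit{Observed Hessian}):} On the interior of $\Theta^1$, $S_T$ is continuously differentiable in $\beta^1$, and $\partial S_T(\beta)/\partial\beta^{1\prime}$ converges uniformly in probability to a non-random limit $-K^0(\beta)$.
\medskip

\noindent\textbf{Assumption 2 (\textit{Identification}):} There is a non-random function $M$ such that, for all $\gamma,\varepsilon>0$ and $h\ge1$,
\[
\sup_{\theta\in\Theta}\ \sup_{\beta\in N_T(\gamma)}\big\|S_T^{(h)}(\theta,\beta)-M(\theta)\big\|=o_P(1),
\qquad
\inf_{\|\theta-\theta^0\|\ge\varepsilon}\|M(\theta)-M(\theta^0)\|>0 .
\]

\noindent\textbf{Assumption 3 (\textit{Cross-Derivative}):} For $h\ge1$ and $\beta\in\Theta_0$, $S_T^{(h)}(\cdot,\beta)$ is continuously differentiable on the interior of $\Theta$. There is a non-random function $J^0$, with $J=J^0(\theta^0,\beta^0)$ non-singular, such that for all $\gamma>0$,
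\[
\sup_{\theta\in\operatorname{int}\Theta}\ \sup_{\beta\in N_T(\gamma)}
\left\|\frac{\partial S_T^{(h)}(\theta,\beta)}{\partial\theta'}+J^0(\theta,\beta)\right\|=o_P(1).
\]

These conditions alone do not imply the theorem, as Section 4 shows. The proof in CFR uses two more, which we now make explicit. The first links nearby values of $\theta$ and $\beta$. Version (b) is the one CFR use, when they assign the limit $-K^0$ to the simulated Hessians at the estimated $\theta$. Version (a) is easier to check.
\medskip

\noindent\textbf{Assumption 4 (\textit{Continuity}):} Either (a) $J^0$ is continuous at the point $(\theta^0,\beta^0)$, or (b) $\partial G_T(\theta_T,\beta)/\partial\beta^{1\prime}$ exists and is $o_P(1)$ uniformly on the segment from $\beta^0$ to $\beta_T$.
\medskip

The second is a central limit condition, which CFR import from GMR together with the value of the limiting variance. We do not assume that value.
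\medskip

\noindent\textbf{Assumption 5 (\textit{Gaussian Approximation}):} For each $u\in\mathbb R^p$,
\[
E\,e^{iu'\xi_T}-\exp\{-\tfrac12u'\Var(\xi_T)u\}\to0 .
\]

\subsection{Consistency and Asymptotic Normality}

\noindent\textbf{Proposition 1:} Let $\theta_T$ be a matching estimator based on $\beta_T$. Suppose that \textbf{Assumptions 1--3} hold and, unless $\beta_T\equiv\beta^0$, that \textbf{Assumption 4} holds.
\begin{itemize}
\item[(i)] The estimator $\theta_T$ is consistent, and
\[
\sqrt T(\theta_T-\theta^0)=-J^{-1}\xi_T+o_P(1),
\qquad
\sqrt T\,G_T(\theta_T,\beta^0)=o_P(1).
\]
In particular, the AML and UAML estimators differ by $o_P(T^{-1/2})$.
\item[(ii)] \textbf{Assumption 5} is necessary and sufficient for
\[
\sqrt T(\theta_T-\theta^0)\to_d N(0,\Omega_{(H)}),
\qquad
\Omega_{(H)}=\Big(1+\frac1H\Big)J^{-1}I^0(J^{-1})'.
\]
\item[(iii)] \textbf{Assumption 5} holds whenever the observed pseudo-score alone obeys a central limit theorem given $X$, that is, whenever for each $u\in\mathbb R^p$,
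\begin{equation}\label{clt}
\phi_T(u):=E\big[e^{iu'Z_T^{(0)}}\mid X\big]\to_P e^{-u'I^0u/2}.
\end{equation}
\end{itemize}
\hfill$\Box$
\medskip

Parts (i) and (ii) are the conclusions of Propositions 1 and 4 of CFR. Their formula for $\Omega_{(H)}$ omits the transpose, which is needed because $J$ may not be symmetric. By (ii), Assumption 5 cannot be weakened. Without exogenous variables, \eqref{clt} is the ordinary central limit theorem for the pseudo-score, so it holds for any average of i.i.d.\ terms with finite variance.

An exact root of the matching equation is not required. Under Assumptions 1--3 and 4(a), every minimizer of $\|G_T(\cdot,\beta_T)\|$ is a matching estimator; see the remark in Appendix A.1.

\subsection{Efficiency}

For completeness, we also recover Proposition 5 of CFR. Let $l_T(y\mid X;\theta)$ be the density of the whole path with respect to a measure $\nu$. For a function $f$ on $\mathbb R^p$, the same expectation can be computed over the noise or over the path:
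\begin{equation}\label{twoways}
E\Big[f\big(\sqrt T\,S_T^{(1)}(\theta,\theta^0)\big)\,\Big|\,X\Big]
=\int f\big(\sqrt T\,S_T(\theta^0)\big)\,l_T(y\mid X;\theta)\,d\nu(y).
\end{equation}
Let $A_T=\partial S_T^{(1)}(\theta,\theta^0)/\partial\theta'$, evaluated at $\theta=\theta^0$. When $\beta^0=\theta^0$, Assumption 3 gives $A_T\to_P-J$. The next assumption spells out the interchanges of limits on which the efficiency argument of CFR also relies.
\medskip

\noindent\textbf{Assumption 6 (\textit{Exact and Regular Score}):} We have $\beta^0=\theta^0$ and
\[
S_T(\theta^0)=T^{-1}\partial\log l_T(y\mid X;\theta^0)/\partial\theta .
\]
For affine $f$, both sides of \eqref{twoways} can be differentiated under the integral sign at $\theta^0$, and $E[A_T]\to-J$.
\medskip

\noindent\textbf{Proposition 2:} Under \textbf{Assumptions 3 and 6}, $I^0$ is the Fisher information per observation and $J=-I^0$. Hence $\Omega_{(H)}=(1+1/H)(I^0)^{-1}$, which tends to the Cramer-Rao bound as $H\to\infty$. If, in addition, the differentiation is valid for $f(z)=e^{iu'z}$, $u\in\mathbb R^p$, and $E\|A_T+J\|\to0$, then \eqref{clt} holds, so that no central limit condition has to be assumed. \hfill$\Box$

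\section{Examples}

The following examples show why the hypotheses have to be read as in Section 3.1. They are artificial, but the assumptions of CFR do not exclude them. Take $\Theta=\Theta_0=\mathbb R$, $\theta^0=\beta^0=0$, $\hat\beta_T=T^{-1/2}$, $H=1$ and no exogenous variables. Let
\[
y_t=(a\theta+v e_t,\ \theta w_t)',
\qquad
S_T(\beta)=\bar y_1-\beta+g(\bar y_2,\beta),
\]
where the $e_t\sim N(0,1)$ and $w_t\sim N(1,1)$ are all independent, bars denote sample means, and $g(0,\cdot)=0$. Assumption 1 always holds, with $K^0=1$.

\paragraph{Example 1: (\textit{No Central Limit Condition})} Let $a=1$ and $g=0$. Let $v$ be an independent latent variable, drawn uniformly from $\{1,2\}$ once for each path. Assumptions 1--4 hold, but the limit law of $\sqrt T\hat\theta_{T,1}$ is not normal.

\paragraph{Example 2: (\textit{No Continuity Condition})} Let $a=v=1$ and $g(m,\beta)=m\beta^2/(m^2+\beta^2)$, with $g(0,0)=0$. Assumptions 1--3 and 5 hold, but the limit law of $\sqrt T\hat\theta_{T,1}$ is not $N(0,\Omega_{(1)})$.

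\paragraph{Example 3: (\textit{Observed Hessian Only})} The first display in Proposition 1 of CFR asserts that $\sqrt T\,G_T(\hat\theta_{T,H},\beta^0)=o_P(1)$ under their A1 and A2 alone. If A2 is read as including Assumption 4(b), this is the mean value inequality. If A2 concerns only the data, the assertion fails for $a=0$, $v=1$ and $g(m,\beta)=m\beta$.

\section{Conclusion}

The preliminary estimator has no first-order effect on AML because, at the true parameter, it moves the observed and the simulated pseudo-scores in the same way. Using this fact before expanding in $\theta$ reduces the asymptotic theory to the two sums in \eqref{contrast} and one linearization. The limiting Hessian plays no role, and it need not have full rank.

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Proposition 1}

For $\gamma$ large, $\beta_T\in N_T(\gamma)$ with probability arbitrarily close to one, so Assumptions 2 and 3 may be applied at $\beta=\beta_T$. Under Assumption 4(b), the mean value inequality shows that $\theta_T$ is also a matching estimator based on $\beta^0$, and we replace $\beta_T$ by $\beta^0$. Thus either Assumption 4(a) holds or $\beta_T\equiv\beta^0$.

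\paragraph{Step 1: the contrast.} By \eqref{iid}, Assumption 1 holds for every $S_T^{(h)}(\theta^0,\cdot)$, with the same $K^0$. Since $\sum c_h=0$, the derivative of $G_T(\theta^0,\cdot)$ is uniformly $o_P(1)$, and the mean value inequality gives
\begin{equation}\label{plug}
\sqrt T\,G_T(\theta^0,\beta_T)=\xi_T+o_P(1).
\end{equation}
Again since $\sum c_h=0$, we have $\xi_T=\sum c_hZ_T^{(h)}$. Given $X$, the $Z_T^{(h)}$ are i.i.d.\ with mean zero, so
\begin{equation}\label{var}
E\xi_T=0,\qquad
\Var(\xi_T)=\Big(\sum c_h^2\Big)\Var\big(Z_T^{(0)}\big)\to\Big(1+\frac1H\Big)I^0 .
\end{equation}
In particular, $\xi_T=O_P(1)$.

\paragraph{Step 2: the increment.} Let $D_T=G_T(\theta_T,\beta_T)-G_T(\theta^0,\beta_T)$, a difference in which the observed pseudo-score cancels. By Definition 1 and \eqref{plug},
\begin{equation}\label{incr}
\sqrt T\,D_T=-\xi_T+o_P(1).
\end{equation}
Assumption 2 gives $M(\theta^0)-M(\theta_T)=D_T+o_P(1)=o_P(1)$, and hence $\theta_T\to_P\theta^0$. With probability tending to one, we may therefore write
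\begin{equation}\label{lin}
D_T=J_T(\theta_T-\theta^0),\qquad
J_T=\int_0^1\frac{\partial G_T}{\partial\theta'}\big(\theta^0+s(\theta_T-\theta^0),\beta_T\big)\,ds=J+o_P(1).
\end{equation}
The last equality follows from Assumptions 3 and 4(a). If $\beta_T\equiv\beta^0$, Assumption 3 suffices, because it makes $J^0(\cdot,\beta^0)$ a uniform limit of continuous functions. Together, \eqref{incr} and \eqref{lin} give $\sqrt T(\theta_T-\theta^0)=-J^{-1}\xi_T+o_P(1)$. Using \eqref{lin} with $\beta^0$ in place of $\beta_T$, we then find
\[
\sqrt T\,G_T(\theta_T,\beta^0)=\xi_T+\{J+o_P(1)\}\sqrt T(\theta_T-\theta^0)=o_P(1).
\]
This proves (i).

\paragraph{Step 3: the limit law.} By \eqref{var}, Assumption 5 is equivalent to $\xi_T\to_dN(0,(1+1/H)I^0)$. As $J$ is non-singular, (ii) follows from (i) and Slutsky's lemma. Under \eqref{clt}, conditional independence and bounded convergence give
\[
E\,e^{iu'\xi_T}=E\prod_{h=0}^H\phi_T(c_hu)\to\exp\Big\{-\frac12\Big(1+\frac1H\Big)u'I^0u\Big\},
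\]
which proves (iii). \hfill$\Box$

\paragraph{Remark.} Under Assumptions 3 and 4(a), equation \eqref{lin} holds for any consistent sequence. Applied to $\theta_T^*=\theta^0-J^{-1}\xi_T/\sqrt T$ and combined with \eqref{plug}, it gives $\sqrt T\,G_T(\theta_T^*,\beta_T)=o_P(1)$. Since $\theta_T^*\in\Theta$ with probability tending to one, any minimizer of $\|G_T(\cdot,\beta_T)\|$ satisfies Definition 1.

\subsection{Proof of Proposition 2}

Let $Z=\sqrt T\,S_T^{(1)}(\theta^0,\theta^0)$. Differentiating \eqref{twoways} at $\theta^0$ and dividing by $\sqrt T$ yields
\begin{equation}\label{stein}
E[A_T'\nabla f(Z)\mid X]=E[f(Z)Z\mid X].
\end{equation}
The choice $f=1$ gives $E[Z\mid X]=0$. Hence $Z=Z_T^{(1)}$, and $I^0=\lim\Var(Z)$ is the Fisher information per observation. The coordinate functions give $E[A_T']=\Var(Z)$, and in the limit $-J=I^0$. This proves the efficiency statement.

For the last assertion, we use the characteristic function form of Stein's method (Tikhomirov, 1980). Identities such as \eqref{stein} are used for normal approximation by Nourdin and Peccati (2009). Fix $u$ and let $q=u'I^0u$. Taking $f(z)=e^{isu'z}$ in \eqref{stein},
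\[
\frac{d}{ds}\Big\{e^{s^2q/2}\phi_T(su)\Big\}
=s\,e^{s^2q/2}\,E\big[e^{isu'Z}\,u'(I^0-A_T)u\mid X\big].
\]
Integrating over $s\in[0,1]$ gives $E|\phi_T(u)-e^{-q/2}|\le\frac12\|u\|^2E\|A_T-I^0\|\to0$. \hfill$\Box$

\section{Details for the Examples}

On the data $\bar y_2=0$, so $S_T(\beta)=v\bar e-\beta$. Let $\bar w$ be the mean of the simulated $w_t$, so that $\bar w\to_P1$. Then
\[
G_T(\theta,\beta)=T^{-1/2}\xi_T-a\theta-g(\theta\bar w,\beta),
\]
where $\xi_T$ is the difference of two independent copies of $\sqrt T\,v\bar e$.

\paragraph{Example 1.} Assumptions 2--4 hold with $M(\theta)=\theta$ and $J^0\equiv-1$, and $I^0=5/2$. For every $T$, $\sqrt T\hat\theta_{T,1}=\xi_T$ is the same mixture of centred normal laws with variances $2$, $5$ and $8$. This mixture is not normal.

\paragraph{Example 2.} Here $\xi_T\sim N(0,2)$. For $\beta\ne0$, $g(m,\beta)=\beta\psi(m/\beta)$ with $\psi(z)=z/(1+z^2)$. Since $|g|\le|\beta|/2$, Assumption 2 holds with $M(\theta)=\theta$. Since $\psi'(z)$ and $z\psi''(z)$ are bounded, $\sup_z|\bar w\psi'(\bar wz)-\psi'(z)|=o_P(1)$. Assumption 3 therefore holds, with $J^0(\theta,0)=-1$ and $J^0(\theta,\beta)=-1-\psi'(\theta/\beta)$ for $\beta\ne0$. Thus $\Omega_{(1)}=2$.

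However, $z=\sqrt T\hat\theta_{T,1}$ solves $z+\psi(\bar wz)=\xi_T$. As $z\psi'(z)$ is bounded, this gives $F(z)=\xi_T+o_P(1)$, where $F(z)=z+\psi(z)$. The map $F$ is an increasing bijection of $\mathbb R$, because $\psi'\ge-1/8$. The limit law is thus that of $F^{-1}(\xi)$ with $\xi\sim N(0,2)$. Its second moment is less than $2$, since $|F^{-1}(\xi)|<|\xi|$ for $\xi\ne0$.

\paragraph{Example 3.} The matching equation has the unique root $\hat\theta_{T,1}=\xi_T/\bar w$, while $\sqrt T\,G_T(\theta,0)=\xi_T\sim N(0,2)$ for every $\theta$.

\end{document}
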